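# Width over Experts: A sharp critical width for graph reasoning at every depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding experts to a transformer increases its parameter count without increasing its width. Jelassi et al. (2025) proved that, in a one-layer model, experts cannot make up for missing width: a graph problem out of reach for narrow Mixture-of-Experts (MoE) models is solved by a dense model that is wider by a logarithmic factor. We prove a separation of this kind for causal transformers of every depth $L$, and we reduce the gap to an additive constant.

The task is to count length-2 paths through $n$ middle vertices of a multigraph, with the destination named last. With four heads, the least width at which a fixed architecture handles arbitrarily large edge multiplicities is $n/(2L-2)+O(1)$ for ReLU experts ($L\ge2$) and $n/(2L-1)+O(1)$ for gated experts, whatever the number of experts. In particular, a dense model of width $m+35$ solves a problem that no MoE architecture of width $m$ and the same depth solves. The lower bound is unconditional, holds on random inputs, and allows exact real arithmetic. At constant depth and under worst-case rounding, multiplicities with logarithmically many bits already defeat polynomially many experts.

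## 1 Introduction

An MoE layer stores many feed-forward blocks and applies only a few of them to each token (Shazeer et al., 2017). A model can therefore be enlarged cheaply by adding experts, or expensively by adding width. It matters which abilities can be bought at the lower price.

Jelassi et al. (2025) found that experts help with memorization much more than with reasoning. Their theoretical explanation concerns the existence of a length-2 path between two fixed vertices of a graph $(V,E)$. On inputs of $N$ tokens, a one-layer MoE of width $m$ with $H$ heads and logarithmic precision needs $mH=\Omega(|V|/\log N)$, while a dense model of width $|V|$ suffices. This explanation does not reach the 12-layer and 20-layer models of their experiments. With two layers their problem has constant-width solutions: one layer matches the two edges at each middle vertex, and the next collects the results.

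We show that a critical width exists at every depth once the problem is changed in two ways. The destination is revealed after the graph, and the paths are counted with multiplicity. Let $\lambda=2L-2$ for ReLU experts and $\lambda=2L-1$ for gated experts. Our results are as follows.

- **Lower bound.** With $n$ middle vertices and polynomially many destinations, every MoE architecture that counts correctly for all multiplicities satisfies $\lambda m+4LH\ge n$. Neither the number nor the size of the experts appears in this inequality (Theorem 3.2).
- **Upper bound.** A dense model with four heads and width $\lceil n/\lambda\rceil+18$ counts correctly for all multiplicities (Theorem 3.3).
- **Separation.** Below the critical width, the total size of the experts must grow exponentially in the bit length of a multiplicity, even at polynomial precision. A dense model with 35 more coordinates needs no growth in its parameter count (Corollary 3.5).

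In terms of sequence length, we obtain $L(m+H)=\Omega(N^{1/3})$ for a problem that one dense layer solves with width $O(N^{1/3})$. The exponent does not decay with depth. Appendix A discusses how our assumptions differ from those of the one-layer theorem.

## 2 Related work

**Mixture of Experts.** The closest result is the one-layer separation of Jelassi et al. (2025), which adapts a communication argument of Sanford et al. (2024). Boix-Adserà and Rigollet (2025) and Boix-Adserà (2025) prove approximation lower bounds for a single MoE layer. Wong et al. (2026) extend the memorization analysis of Jelassi et al. to low-rank routers.

**Width lower bounds for transformers.** For one layer, Kozachinskiy (2024) gives lower bounds at infinite precision. Yu et al. (2025) show that, with bounded weights and too few heads, the feed-forward block of a one-layer model must grow as the error shrinks. They conjecture a multi-layer analogue for their retrieval tasks.

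For $L$ causal layers, Chen et al. (2024) prove that width times precision must exceed $N^{2^{-4L}}$ on a composition task. They allow arbitrary tokenwise maps, so their bound covers MoEs, but it weakens rapidly with depth. Two other bounds lose only a factor of $L$. That of Yehudai et al. (2025) requires each token to be an entire row of the adjacency matrix, and that of Altabaa et al. (2026, Proposition 21) requires uniform attention. We allow general softmax attention, and each of our edge tokens carries one number.

**Origins of the techniques.** The order of our input follows the multiphase problem of Pătraşcu (2010): first many vectors, then one more vector, then an index. Bounding two-party communication by the rank of a mixed Hessian is due to Abelson (1980); see Blanc et al. (2026) for recent developments. Our main step extends this method to the three phases of a causal transformer, where the tokens of the second phase have already read the first.

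Counting pieces along a line is familiar from Telgarsky (2016), and finiteness arguments for networks with exponentials go back to Macintyre and Sontag (1993). The upper bound uses the inner product identity of Winograd (1968). It also uses two standard devices: quadratic scores for selecting tokens, and linearization of the softmax at small logits.

## 3 Theory: the critical width of deep MoEs

We define the task and the model, state the two bounds, and then compare sparse and dense models. The theorems are proved in Appendix B.

### 3.1 Setting

**Definition 3.1 (Length-2 path counting).** Fix $n,D\ge1$ and $M\ge2$. A directed multigraph has a source $s$, middle vertices $u\in[n]$, and destinations $t\in[D]$. There are $Mx_u$ edges from $s$ to $u$ and $My_{t,u}$ edges from $u$ to $t$, where
$$x_u,\;y_{t,u}\in\{0,1/M,\dots,(M-1)/M\}.$$
Given the multigraph and a destination $d$, the task is to output the number of length-2 paths from $s$ to $d$. This number is $M^2F_d(x,y)$, where
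$$F_d(x,y)=\sum_{u=1}^n x_u\,y_{d,u}.$$

The input has $N=n(D+1)+2$ tokens, in this order:

1. a start token, at position 1;
2. a *destination token* for each pair $(u,t)$, sorted by $t$ and then by $u$;
3. a *source token* for each pair $(s,u)$, sorted by $u$;
4. a *query token* naming $d$, at position $N$.

Source and destination tokens are called *edge tokens*. The weight $w_i$ of edge token $i$ is the corresponding $x_u$ or $y_{t,u}$.

**Model.** Edge token $i$ is embedded as $z_i^0=\phi_i(w_i)\in\mathbb R^m$, where $\phi_i$ is a polynomial map of degree at most two, chosen freely for each position. The start token and the $D$ possible queries have arbitrary embeddings. Layer $\ell\in[L]$ computes
$$a_i^\ell=z_i^{\ell-1}+\sum_{h=1}^H\sum_{j\le i}\alpha_{ij}^{\ell,h}\,V^{\ell,h}z_j^{\ell-1},\qquad z_i^\ell=a_i^\ell+\psi_k^\ell(a_i^\ell).$$
Here $(\alpha_{ij}^{\ell,h})_{j\le i}$ is the softmax of the logits $q_{ij}=(z_i^{\ell-1})^\top A^{\ell,h}z_j^{\ell-1}$, and $A^{\ell,h},V^{\ell,h}\in\mathbb R^{m\times m}$. The expert $k\in[K]$ is the first maximizer of the router score $\langle\mathbf r_k^\ell,a_i^\ell\rangle$.

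Each expert has $m'$ neurons. Writing $\sigma$ for the ReLU, we consider two types:
$$\psi(a)=U\sigma(Wa+\mathbf b)\quad\text{(ReLU)},\qquad \psi(a)=U\big(\sigma(Wa+\mathbf b)\odot(W'a+\mathbf b')\big)\quad\text{(gated)}.$$
The output is a linear function of $z_N^L$. Parameters are arbitrary real numbers, and the model is *dense* if $K=1$. Throughout,
$$\lambda=\begin{cases}2L-2&\text{for ReLU experts, with }L\ge2,\\ 2L-1&\text{for gated experts, with }L\ge1.\end{cases}$$
In both cases $\lambda\ge L$.

**Precision.** In a *$p$-bit run*, each attention weight and each coordinate of each $a_i^\ell$ and $z_i^\ell$ may be shifted by at most $2^{-p}$ when it is computed. A model is *correct at precision $p$* on an input if every $p$-bit run has error less than $1/2$. We allow $p=\infty$, meaning exact arithmetic. Correctness at any precision implies correctness at $p=\infty$.

An *architecture* consists of $(L,m,H,K,m')$ and the type of expert. It *solves* the problem of size $(n,D)$ if, for every $M$, some choice of parameters and precision is correct on all inputs.

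### 3.2 The critical width does not depend on the number of experts

**Lower bound for depth-$L$ MoEs.**

**Theorem 3.2.** *Suppose that $c:=\lambda m+4LH<n$. For every $K$, $m'$ and $p\in\{1,2,\dots,\infty\}$, there is a finite $\Gamma$, independent of $M$ and of the parameter values, with the following property. Every model with this architecture is correct at precision $p$ on at most a fraction*
$$\frac{4n(n+1)(L-1)m}{(n-c)D}+\frac{\Gamma}{M}\tag{1}$$
*of the inputs $(x,y,d)$. For finite $p$ one may take $\Gamma=(K^2m')^L(Np)^{CL^2}$, where $C$ is an absolute constant.*

Since $2(L-1)m\le n-1$, the first term of (1) is at most
$$\frac{2n^3}{(n-c)D}.\tag{2}$$

The proof compares mixed second derivatives in $x$ and $y$. Those of $F_d$ form a matrix of rank $n$. Near almost every real input the routing is constant, and the query token can then account for rank at most $c$. The source tokens can account for more, since they see both $x$ and $y$. But they do not know $d$, and their contribution vanishes on a subspace whose codimension is independent of $D$. They can therefore help with only a few destinations. The experts enter only through $\Gamma$, which measures how fine the grid of weights must be before correct values force correct derivatives.

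**Upper bound for depth-$L$ dense transformers.**

**Theorem 3.3.** *For all $n,D,M$ there is a dense depth-$L$ model with*
$$H=4,\qquad m=\lceil n/\lambda\rceil+18,\qquad m'=\lceil n/\lambda\rceil$$
*that is correct on every input at precision $p=O(L\log(LNM))$. Its parameters are dyadic rationals with $O(\log(LNM))$ bits.*

In each layer but the last, the query token loads sums of the form $x_u+y_{d,u+1}$. The next attention layer multiplies each such sum by $x_{u+1}+y_{d,u}$. One coordinate thus handles two middle vertices per layer, which explains the factor 2 in $\lambda$.

**Comparison of dense and sparse transformers.** The two bounds match up to an additive term.

**Corollary 3.4 (Critical width).** *Let $D\ge8n^3$, $H\ge4$ and $m'\ge\lceil n/\lambda\rceil$. For every $K$, the least width $m^*$ at which the architecture solves the problem satisfies*
$$n/\lambda-4H\;\le\;m^*\;\le\;\lceil n/\lambda\rceil+18.$$

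*Proof.* If $m<n/\lambda-4H$, then $c\le\lambda(m+4H)<n$. Take $p=\infty$ and $M\ge4\Gamma$. By (1) and (2), at most half of the inputs are answered correctly. For the upper bound, use Theorem 3.3 with identical experts, setting unused heads and neurons to zero. ∎

**Corollary 3.5 (Separation).** *Fix any $L$ and $m$, and let $H=4$, $n=\lambda(m+17)$ and $D=n^4$. A dense depth-$L$ architecture of width $m+35$, with $O(Lm^2)$ non-embedding parameters, solves the problem. No depth-$L$ architecture of width $m$ solves it, for any $K$ and $m'$. Moreover, a depth-$L$ model of width $m$ that is correct on half of the inputs at finite precision $p$ satisfies*
$$K^2m'\ge (M/4)^{1/L}(Np)^{-CL}.$$

*Proof.* The first claim is Theorem 3.3. At width $m$ we have $c\le\lambda(m+16)<n$, and (2) is at most $2/n<1/4$. Correctness on half of the inputs therefore requires $\Gamma\ge M/4$. Taking $p=\infty$ and $M$ large gives the second claim. The formula for $\Gamma$ gives the third. ∎

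The separation is already present at logarithmic precision. Fix $L$ and any constant $C_1$, and take $M=N^{C_2}$ for a large enough constant $C_2$. The dense model uses $O(\log N)$ bits. The narrower MoE needs $Km'\ge N^{C_1}$ even with $N$ bits. It thus fails when the total parameter counts are equal, and also when it is given any fixed polynomial advantage.

**Corollary 3.6 (Dependence on the size of the graph).** *For $D=16n^2$, every architecture that solves the problem has*
$$L(m+H)=\Omega(\sqrt{|V|})=\Omega(N^{1/3}),$$
*and a one-layer gated dense model attains this order. For $L=D=1$, every architecture that solves the problem has $m+4H\ge|V|-2$.*

*Proof.* If $D=16n^2$ and $c\le n/2$, then (2) is at most $1/4$, so the architecture fails for large $M$. Here $|V|=\Theta(n^2)$ and $N=\Theta(n^3)$, and Theorem 3.3 gives one layer of width $n+18$. If $L=D=1$, the first term of (1) vanishes and $n=|V|-2$. ∎

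## 4 Discussion

For path counting, depth and width trade at a precise rate: each additional layer lets each coordinate serve two more middle vertices. Experts do not enter this exchange. A router divides the input space into regions, and inside each region the model is still a narrow transformer. More experts give smaller regions, but at fixed depth and precision the number of input bits that can be handled this way grows at most logarithmically with the number of experts.

This gives a mechanism, valid at the depths used in practice, that is consistent with the saturation Jelassi et al. (2025) observed on reasoning tasks.

## A Limitations and future work

Theorem 3.2 needs large multiplicities and says nothing about simple graphs ($M=2$). It therefore does not contain the one-layer theorem of Jelassi et al. as a special case.

Some dependence of $M$ on the experts is unavoidable at unrestricted precision. For fixed $M$, one head can pack the whole input into a single real number, and a router can assign each input its own expert. A deep lower bound for simple graphs at logarithmic precision would need other ideas. Ko and Weinstein (2019) describe obstacles to Boolean lower bounds for the related multiphase game.

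We also assume that a multiplicity is embedded as a number, rather than through a table with $M$ free entries. The explicit bound on $\Gamma$ uses worst-case rounding, so it does not cover a model that exploits one particular rounding rule. The proof depends on the causal mask and on the order of the three phases. Finally, our results concern representation, and we make no claim about training.

## B Proofs

### B.1 Proof of Theorem 3.2

We first choose one convenient $p$-bit run. We then show that its second derivatives are wrong for most destinations, and deduce that its values are wrong.

**The reference run.** For a head and a position $i$, let $\mu_i=q_{ij^*}$, where $j^*$ is the first index with the largest logit. We use attention weights of the form
$$\alpha_{ij}=\rho(Z_i)\,E_{ij}(q_{ij}-\mu_i),\qquad Z_i=\sum_{j\le i}E_{ij}(q_{ij}-\mu_i).\tag{3}$$
For $p=\infty$, take $E_{ij}=\exp$ and $\rho(Z)=1/Z$. For finite $p$, use the following lemma.

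**Lemma B.1 (Polynomial softmax).** *For finite $p$ there are $T>0$ and polynomials $E,\rho$ of degree $(Np)^{O(1)}$, depending only on $N$ and $p$, with the following property. Set $E_{ij}=E$ if $q_{ij}-\mu_i\ge-T$, and $E_{ij}=0$ otherwise. Then each weight (3) is within $2^{-p}$ of the softmax weight.*

*Proof.* Let $\delta=2^{-p}/(16N)$ and $T=\ln(1/\delta)$. Let $E$ be the Taylor polynomial of $\exp$ at 0 of degree $\lceil e^2T\rceil$. It has error at most $\delta$ on $[-T,0]$. Below $-T$ the exponential is itself at most $\delta$.

The true normalizer $Z^*$ lies in $[1,N]$, and $|Z_i-Z^*|\le N\delta$. Hence $Z_i\in[1/2,2N]$. On this interval,
$$\rho(Z)=\frac1{2N}\sum_{0\le k<\lceil4N\ln(2/\delta)\rceil}\Big(1-\frac Z{2N}\Big)^k$$
is within $\delta$ of $1/Z$. Since each value $E_{ij}(q_{ij}-\mu_i)$ has absolute value at most 2, the error in a weight is at most $2\delta+2|1/Z_i-1/Z^*|+\delta\le7N\delta\le2^{-p}$. ∎

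The *reference run* uses (3) and performs all other operations exactly. It is a valid $p$-bit run, and it is defined for all real $(x,y)$. Let $f_d(x,y)$ be $M^{-2}$ times its output on query $d$. We absorb this factor into the output parameters. Correctness on an input implies
$$|f_d(x,y)-F_d(x,y)|\le\varepsilon:=1/(2M^2).\tag{4}$$

**Patterns.** In each layer, the run branches on the signs of four successive batches of *tests*:

1. at most $HN^3$ differences $q_{ij}-q_{ij'}$;
2. at most $HN^2$ quantities $q_{ij}-\mu_i+T$, when $p$ is finite;
3. at most $NK^2$ differences of router scores;
4. at most $Nm'$ pre-activations of the chosen experts.

The *pattern* of an input is the list of all these signs, each in $\{-,0,+\}$. If we freeze every branch as a given pattern dictates, all quantities in the network become real analytic functions on $\mathbb R^{n}\times\mathbb R^{nD}$. For finite $p$ they become polynomials.

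Call $(x,y)$ *generic* if, for every query and every pattern, it avoids the zeros of each frozen test that is not identically zero. There are finitely many such functions, and each has a null zero set. Almost every point is therefore generic.

Near a generic point, the frozen tests of its own pattern have constant signs. By induction over the batches, the actual pattern is constant there as well. All quantities in the run are thus analytic near a generic point.

**Mixed derivatives.** At a generic point, let $J_d=\partial_x\partial_yf_d\in\mathbb R^{n\times nD}$. Put $r=n(n+1)(L-1)m$.

**Lemma B.2 (Rank bound).** *At every generic point there is a subspace $\mathcal Y\subseteq\mathbb R^{nD}$ of codimension at most $r$ such that, for every $d$, the restriction of $J_d$ to $\mathcal Y$ has rank at most $c$.*

*Proof.* All derivatives are taken at the given point. We write $\partial_\xi$ for a directional derivative in $x$, and $\partial_\eta$ for one in $y$. Let $\mathcal Y$ consist of the directions $\eta$ satisfying
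$$\partial_\eta z_j^\ell=0\qquad\text{and}\qquad\partial_{x_u}\partial_\eta z_j^\ell=0\tag{5}$$
for all $u\in[n]$, all source tokens $j$, and all $1\le\ell\le L-1$. These are $r$ linear conditions. By causality they do not involve $d$. For $\ell=0$, (5) holds automatically.

Fix $d$. Let $\mathcal T$ be the list consisting of $\mu_N$ and $Z_N$ for all $LH$ heads, together with the coordinates of $a_N^1,\dots,a_N^{L-1}$. It has $(L-1)m+2LH$ entries. For ReLU experts, put $\mathcal T^+=\mathcal T$. For gated experts, obtain $\mathcal T^+$ by appending the coordinates of $a_N^L$. Define
$$\mathcal X_d=\{\xi\in\mathbb R^n:\partial_\xi\mathcal T^+=0\},\qquad \mathcal Y_d=\{\eta\in\mathcal Y:\partial_\eta\mathcal T=0\}.$$
The codimension of $\mathcal X_d$ in $\mathbb R^n$ and that of $\mathcal Y_d$ in $\mathcal Y$ sum to at most $|\mathcal T^+|+|\mathcal T|=c$. It therefore suffices to show that $J_d$ maps $\mathcal Y_d$ into $\mathcal X_d^\perp$. So fix $\xi\in\mathcal X_d$ and $\eta\in\mathcal Y_d$. We prove that $\partial_\xi\partial_\eta f_d=0$.

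Say that a scalar or vector quantity $Q$

- has *type X* if $\partial_\eta Q=\partial_\xi\partial_\eta Q=0$;
- has *type Y* if $\partial_\xi Q=\partial_\xi\partial_\eta Q=0$;
- is *flat* if it has both types.

For smooth $\Phi$, the chain rule gives
$$\partial_\xi\partial_\eta\Phi(Q)=\Phi'(Q)\,\partial_\xi\partial_\eta Q+\Phi''(Q)[\partial_\xi Q,\partial_\eta Q].$$
Hence a smooth function of quantities sharing a type has that type. Also, an entry of $\mathcal T$ is flat as soon as its mixed derivative vanishes.

By (5), the states of source tokens in layers $0,\dots,L-1$ have type X. The start token and the destination tokens precede all source tokens. Their states do not depend on $x$, and so have type Y.

We show by induction that $z_N^{\ell-1}$ is flat for each $\ell\in[L]$. The state $z_N^0$ is constant. Suppose that $z_N^{\ell-1}$ is flat, and consider a head of layer $\ell$.

1. Each logit $q_{Nj}$ has the type of $z_j^{\ell-1}$. Thus $\mu_N=q_{Nj^*}$ has zero mixed derivative, and it is flat.
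2. Each $E_{Nj}(q_{Nj}-\mu_N)$ now has the type of $z_j^{\ell-1}$. Their sum $Z_N$ has zero mixed derivative, and it is flat.
3. By (3), each term $\alpha_{Nj}V^{\ell,h}z_j^{\ell-1}$ has the type of $z_j^{\ell-1}$.

Summing over positions and heads gives $\partial_\xi\partial_\eta a_N^\ell=0$. If $\ell<L$, then $a_N^\ell$ is flat. So is $z_N^\ell$, which is a smooth function of $a_N^\ell$ once the pattern is frozen. This completes the induction, and also gives $\partial_\xi\partial_\eta a_N^L=0$.

For ReLU experts, the frozen output is affine in $a_N^L$. For gated experts, $a_N^L$ has type Y because its coordinates belong to $\mathcal T^+$. In both cases $\partial_\xi\partial_\eta f_d=0$. ∎

Let $P_d=\partial_x\partial_yF_d$. This is the $n\times nD$ matrix that selects the $d$-th block of $n$ coordinates.

**Lemma B.3 (Few destinations have correct derivatives).** *At every generic point, at most $4r/(n-c)$ destinations satisfy $\|J_d-P_d\|_F\le1/2$.*

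*Proof.* Let $\Pi$ be the orthogonal projection onto $\mathcal Y$. The matrix $J_d\Pi$ has rank at most $c$, and $P_d$ has $n$ singular values equal to 1. For a destination as in the statement, the Eckart–Young theorem gives
$$\sqrt{n-c}\le\|P_d-J_d\Pi\|_F\le\|P_d(I-\Pi)\|_F+\tfrac12.$$
Since $n-c\ge1$, it follows that $\|P_d(I-\Pi)\|_F^2\ge(n-c)/4$. The claim now follows from
$$\sum_{d=1}^D\|P_d(I-\Pi)\|_F^2=\|I-\Pi\|_F^2\le r.\qquad∎$$

**From derivatives to values.** Fix $d$, a coordinate $x_u$, and a coordinate $y_v$, where $v\in[D]\times[n]$. Let $G=f_d-F_d$. At any point, define $G_u=\partial_{x_u}G$ and $G_{uv}=\partial_{x_u}\partial_{y_v}G$ using the network frozen at that point's pattern. At generic points, $G_{uv}$ is the $(u,v)$ entry of $J_d-P_d$.

**Lemma B.4 (Pieces along a line).** *There is a finite $B$, depending only on $n$, $D$, $p$ and the architecture, with the following property. For all parameter values, all $d,u,v$, and all $\theta_0,\theta_1,\theta_2>0$, every axis-parallel line can be cut at fewer than $B$ points so that the pattern and the signs of*
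$$G\pm\theta_0,\qquad G_u\pm\theta_1,\qquad G_{uv}\pm\theta_2$$
*are constant on each remaining open interval. For finite $p$ one may take $B\le(K^2m')^L(Np)^{O(L^2)}$.*

*Proof.* Let $p$ be finite. By Lemma B.1, one frozen layer multiplies degrees by at most $(Np)^{O(1)}$. All frozen quantities therefore have degree at most $\Lambda=(Np)^{O(L)}$.

Process the batches of tests in order. On an interval where all earlier signs are constant, the next batch is a fixed list of polynomials. If there are $\nu\ge1$ of them, cutting at the roots of those that do not vanish identically on the line multiplies the number of intervals by at most $2\Lambda\nu$. Treat the six displayed functions as a final batch. The number of intervals is then at most
$$12\Lambda\,\big[(2\Lambda)^4\cdot HN^3\cdot HN^2\cdot NK^2\cdot Nm'\big]^L.$$
This has the stated form because $H<n<N$.

For $p=\infty$, we use the o-minimality of the real exponential field (Wilkie, 1996) through the following consequence (van den Dries, 1998, Chapter 3). If $S\subseteq\mathbb R^k\times\mathbb R$ is first-order definable from $+,\times,<,\exp$ and real constants, then its fibres in $\mathbb R$ are unions of a uniformly bounded number of points and intervals.

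Let the first $k$ coordinates describe the parameters, the thresholds and the line. For each pattern and each choice of the six signs, the points realizing them form a set defined by finitely many sign conditions on expressions in arithmetic operations and $\exp$. There are finitely many such choices, and finitely many $d,u,v$ and axis directions. Cutting at all endpoints of the corresponding fibres proves the lemma. ∎

**Completing the proof.** First draw $(x,y)$ uniformly from the continuous unit cube. Apply Lemma B.4 with
$$\theta_0=\varepsilon,\qquad\theta_2=1/(2N),\qquad\theta_1=\sqrt{\varepsilon\theta_2}.$$
On a line in direction $x_u$, a piece on which $|G|\le\varepsilon$ and $|G_u|>\theta_1$ has length at most $2\varepsilon/\theta_1$, by the mean value theorem. Likewise, on a line in direction $y_v$, a piece on which $|G_u|\le\theta_1$ and $|G_{uv}|>\theta_2$ has length at most $2\theta_1/\theta_2$. By Fubini's theorem,
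$$\Pr\big[|G|\le\varepsilon,\ |G_{uv}|>\theta_2\big]\le\frac{2B\varepsilon}{\theta_1}+\frac{2B\theta_1}{\theta_2}=\frac{4B\sqrt N}{M}.$$

There are $n^2D\le N^2$ pairs $(u,v)$. If all of them satisfy $|G_{uv}|\le1/(2N)$ at a generic point, then $\|J_d-P_d\|_F\le1/2$. Take a union bound over the pairs, average over $d$, and apply Lemma B.3. This gives
$$\Pr_{x,y,d}\big[|f_d-F_d|\le\varepsilon\big]\le\frac{4r}{(n-c)D}+\frac{4BN^{5/2}}M.\tag{6}$$

It remains to pass to the grid. By Lemma B.4, the set $\{|G|\le\varepsilon\}$ meets every axis-parallel line in at most $2B$ intervals or points. The uniform distributions on $[0,1)$ and on $\{0,1/M,\dots,(M-1)/M\}$ differ by at most $1/M$ on any interval or point. Replace the continuous coordinates by grid coordinates one at a time. There are fewer than $N$ of them, so the probability in (6) changes by at most $2BN/M$.

In view of (4), this proves (1) with $\Gamma=6BN^{5/2}$. For finite $p$, Lemma B.4 bounds this by $(K^2m')^L(Np)^{CL^2}$. ∎

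### B.2 Proof of Theorem 3.3

Put $b=\lceil n/\lambda\rceil$. We split the count into inner products of dimension $b$, compute them in an idealized run, and then bound the errors.

**Grouping the edges.** Divide the first $\min\{n,2(L-1)b\}$ middle vertices into consecutive pairs $(u,u+1)$. If their number is odd, complete the last pair with a dummy vertex that has zero weights and no tokens. Give each pair a distinct combination of a *round* $\ell\in[L-1]$ and a *slot* in $[b]$.

Call the remaining vertices *singles*. There are none in the ReLU case and at most $b$ in the gated case. Give them distinct slots in $[b]$.

Each edge token inherits the slot of its middle vertex and receives a *group*:

- For a pair $(u,u+1)$ in round $\ell$, the tokens $(s,u)$ and $(u+1,t)$ have group $2\ell-1$.
- For the same pair, the tokens $(s,u+1)$ and $(u,t)$ have group $2\ell$.
- Tokens at singles have group $2L-1$.

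If edge token $i$ lies at the second vertex of a pair, set $\pi_i=i-1$ and $w_i'=w_i$. By the input order, token $i-1$ is then the corresponding edge at the first vertex of the pair. For other edge tokens, set $\pi_i=i$ and $w_i'=0$.

**Embedding.** A state consists of a work block $\mathbf v\in\mathbb R^b$, four scalars $w,w',\gamma,o$, and fourteen labels. Entries not specified below are zero.

An edge token has $w_i$ in its slot of $\mathbf v_i$, and it stores the scalars $w_i$ and $w'_i$. At a single, it also has $\gamma_i=w_i^2/2$. The labels are:

- the constant 1, on every token;
- indicators $\kappa_i$, $e_i$ and $\chi_i$ of the query, of edge tokens, and of destination tokens;
- $d_i=d$ on the query, and $t_i=t$ on a token $(u,t)$;
- the group $g_i$, the position $\iota_i=i$, and the pointer $\pi_i$, on edge tokens;
- the squares of $d_i,t_i,g_i,\iota_i,\pi_i$.

The width is $b+18$.

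Let $\mathcal R$ be the set of $2n$ tokens $(s,u)$ and $(u,d)$, and let $\mathcal R_g$ be those in group $g$. The size $\nu_g=|\mathcal R_g|$ does not depend on $d$. Put $\mathbf s_g=\sum_{j\in\mathcal R_g}\mathbf v_j$. In terms of the embedded values,
$$F_d=\sum_{\ell=1}^{L-1}\langle\mathbf s_{2\ell-1},\mathbf s_{2\ell}\rangle+\tfrac12\|\mathbf s_{2L-1}\|^2-\sum_{j\in\mathcal R}\big(\gamma_j+w_j'w_{\pi_j}\big).\tag{7}$$
Indeed, writing $y_u$ for $y_{d,u}$, a pair contributes
$$(x_u+y_{u+1})(x_{u+1}+y_u)-x_ux_{u+1}-y_uy_{u+1}=x_uy_u+x_{u+1}y_{u+1},$$
which is Winograd's identity. A single contributes $\tfrac12(x_u+y_u)^2-\tfrac12x_u^2-\tfrac12y_u^2=x_uy_u$.

**Selecting tokens.** Let $\delta_{ij}=\chi_jd_i^2-2d_it_j+\kappa_it_j^2$. This equals $(d-t_j)^2$ when $i$ is the query and $j$ is a destination token, and it is zero otherwise. Define
$$\begin{aligned}
S^g_{ij}&=-\kappa_j-\delta_{ij}-\kappa_i(g_j^2-2gg_j+g^2e_j)-(1-\kappa_i)e_j,\\
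S^{\rm ptr}_{ij}&=-\kappa_j-(e_j\pi_i^2-2\pi_i\iota_j+\iota_j^2),\\
S^{\rm all}_{ij}&=-\delta_{ij}-(1-e_j).
\end{aligned}$$
These are integer-valued bilinear forms in the labels of $i$ and $j$. Their maximizers over $j\le i$ are as follows.

- For $S^g$, they are $\mathcal R_g\cup\{1\}$ at the query, and $\{1\}$ at every other token.
- For $S^{\rm ptr}$, they are $\{1,\pi_i\}$ at an edge token.
- For $S^{\rm all}$, they are $\mathcal R$ at the query.

**The heads.** Let $\beta$ be large and $0<\tau\le1/(4n)$. In head 3, $\nu$ stands for $\nu_{2\ell-2}$.

| Head | Layers | Logit | Value of token $j$ | Added to |
|---|---|---|---|---|
| 1 | all $\ell$ | $\beta S^{2\ell-1}_{ij}$ | $(\nu_{2\ell-1}+1)\mathbf v_j$ | $\mathbf v$ |
| 2 | $\ell\ge2$ | $\beta S^{2\ell-3}_{ij}$ | $-(\nu_{2\ell-3}+1)\mathbf v_j$ | $\mathbf v$ |
| 3 | $\ell\ge2$ | $\beta S^{2\ell-2}_{ij}+\tau\langle\mathbf v_i,\mathbf v_j\rangle$ | $\frac{\nu+1}{\tau}\big(e_j-\nu(1-e_j)\big)$ | $o$ |
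| 4 | $\ell=1$ | $\beta S^{\rm ptr}_{ij}+\tau w_i'w_j$ | $\frac2\tau(2e_j-1)$ | $\gamma$ |
| 5 | $\ell=L$ | $\beta S^{\rm all}_{ij}$ | $-2n\gamma_j$ | $o$ |

No layer has more than four heads. In the gated case, the last feed-forward block uses $b$ neurons to add $\tfrac12\sum_{k=1}^b\sigma(\mathbf v[k])\,\mathbf v[k]$ to $o$. All other feed-forward blocks are zero. The output is $M^2o_N$.

**The ideal run.** First restrict each softmax to the maximizers of its score $S$, and use exact arithmetic.

The start token has a zero work block, so heads 1 and 2 leave all non-query tokens unchanged. At the query, they add $\mathbf s_{2\ell-1}$ and subtract $\mathbf s_{2\ell-3}$. The query's work block after layer $\ell$ is therefore $\mathbf s_{2\ell-1}$.

For head 3, put $\zeta_j=\langle\mathbf s_{2\ell-3},\mathbf v_j\rangle\in[0,2]$ for $j\in\mathcal R_{2\ell-2}$. Its output at the query is
$$\frac{\nu+1}{\tau}\cdot\frac{\sum_j\big(\exp(\tau\zeta_j)-1\big)}{1+\sum_j\exp(\tau\zeta_j)}=\sum_j\zeta_j+O(\nu\tau)=\langle\mathbf s_{2\ell-3},\mathbf s_{2\ell-2}\rangle+O(\nu\tau).$$
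The same calculation with $\nu=1$ shows that head 4 adds $w_i'w_{\pi_i}+O(\tau)$ to $\gamma_i$ at every edge token.

Head 5 then subtracts the last sum in (7), up to $O(n\tau)$. When $L=1$, head 5 reads the embedded $\gamma_j$, which is correct because there are no pairs. The values written to $o$ at non-query tokens, and to $\gamma$ at non-edge tokens, do not affect the ideal output.

The work block is nonnegative, so the gated block adds $\tfrac12\|\mathbf s_{2L-1}\|^2$. In the ReLU case this term is zero. Since $\sum_g\nu_g=2n$, equation (7) gives
$$o_N=F_d+O(n\tau).$$
Choose $\tau$ to be a power of two of order $1/(nM^2)$, small enough that this error is at most $1/(8M^2)$.

**Finite logits and rounding.** Put $R=LNM$. The width, the entries of the ideal states, the entries of the value matrices, and the coefficients of the scores $S$ are all at most $R^{O(1)}$ in absolute value.

No head or feed-forward block writes to a label. In a $p$-bit run the labels therefore drift by at most $(2L+1)2^{-p}$, which moves each $\beta S_{ij}$ by at most $\beta2^{-p}R^{O(1)}$.

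The $\tau$-terms of the ideal logits lie in $[0,1]$. With ideal states and finite $\beta$, the non-maximizers thus receive total attention at most $N\exp(1-\beta)$. The softmax is also Lipschitz from $\ell_\infty$ to $\ell_1$ with an absolute constant.

Let $\Delta_\ell$ be the largest coordinate difference between a $p$-bit run and the ideal run after layer $\ell$. Then $\Delta_0\le2^{-p}$. As long as $\Delta_{\ell-1}\le1$ and $\beta 2^{-p}\le 1$, the preceding estimates give
$$\Delta_\ell\le R^{O(1)}\big(\Delta_{\ell-1}+\exp(-\beta)+\beta2^{-p}\big).$$
Take $\beta=p=\lceil C'L\log R\rceil$ with a large absolute constant $C'$. By induction, $\Delta_\ell\le1/(8M^2)$ for all $\ell\le L$. Every $p$-bit run then outputs a number within $1/4$ of the count $M^2F_d$. All parameters are dyadic rationals with $O(\log R)$ bits. ∎
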